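\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof of multiplier regularity and second-order necessary conditions for semilinear parabolic control problems under a separation condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} {\small We study the distributed control of a semilinear parabolic equation subject to a box constraint and a mixed constraint $g(y)+\epsilon u\le 0$. Khanh and Kien showed that, under a separation condition, a local solution satisfies first- and second-order conditions of KKT type with bounded multipliers. We give an elementary proof of this theorem, which does not need their sign conditions. A linear comparison argument shows that the $L^1$ penalty function is exact, and the multipliers are then found directly among the functions bounded by the penalty parameter. The adjoint state takes values in the domain of the elliptic operator, which is $H^2\cap H^1_0$ for Lipschitz coefficients. H\"older continuity of the solution and the multipliers follows when the data are more regular, the integrand is strongly convex in $u$, and the two upper constraints are nowhere active together.}

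\medskip
\noindent{\bf Key words.} Bounded multipliers, second-order necessary conditions, semilinear parabolic equation, mixed constraint, exact penalty, comparison principle.

\noindent{\bf AMS Subject Classifications.} 49K20, 35K58

\section{Introduction}

Fix a bounded $C^2$ domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, and put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. This paper concerns the problem
\begin{align}
&J(y,u)=\int_Q L(x,t,y,u)\,dxdt\to\inf \label{P1}\\
&\text{subject to}\notag\\
&y_t+Ay+f(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0,\label{P2}\\
&g(x,t,y)+\epsilon u\le 0,\qquad a\le u\le b\qquad\text{a.e. in }Q.\label{P3}
\end{align}
Here $Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy)$, $y_0\in H^1_0(\Omega)\cap L^\infty(\Omega)$, $\epsilon>0$, and $a<b$ are real numbers. We write
\[
H=L^2(\Omega),\qquad D=\{v\in H_0^1(\Omega):Av\in H\},\qquad W=L^2(0,T;D)\cap H^1(0,T;H).
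\]
The feasible set $\Phi$ consists of the pairs $(y,u)\in(W\cap L^\infty(Q))\times L^\infty(Q)$ that satisfy \eqref{P2}--\eqref{P3}. For Lipschitz coefficients $a_{ij}$ one has $D=H^2(\Omega)\cap H_0^1(\Omega)$ \cite[Theorem 8.12]{GT}.

Since the constraints \eqref{P3} are posed in $L^\infty(Q)$, an abstract multiplier rule yields multipliers that are only finitely additive measures. Two methods are commonly used to obtain functions instead. Bergounioux and Tr\"oltzsch \cite{BT}, Tr\"oltzsch \cite{Tr}, and R\"osch and Tr\"oltzsch \cite{RT1} use duality for linear or quadratic programs. R\"osch and Tr\"oltzsch \cite{RT2} and Casas and Tr\"oltzsch \cite{CT} remove the singular part of the measure by the Yosida--Hewitt theorem, under a condition on the almost active sets; see also Arada and Raymond \cite{AR}. These results concern first-order conditions.

The main theorem of Khanh and Kien \cite[Theorem 3.1]{KK} includes second-order conditions for \eqref{P1}--\eqref{P3}. It assumes that the lower bound and the mixed constraint are uniformly separated at a local solution, and that $f'\ge-g_y/\epsilon\ge0$ there. For every critical direction it provides bounded multipliers for which the Hessian of the Lagrangian is nonnegative in that direction. The proof verifies the Robinson constraint qualification, applies an abstract second-order theorem in Banach spaces, passes from measures to $L^1$ functions by the Yosida--Hewitt theorem, and reaches $L^\infty$ by a bootstrap on the adjoint equation. The later papers \cite{KKR,Kh}, which treat a single two-sided mixed constraint, also start from the Robinson condition and an abstract second-order theorem.

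We prove the theorem without any of these four steps. The main observation is that a small violation $\rho$ of \eqref{P3} can be removed by solving two \emph{linear} parabolic equations, and that this raises $J$ by at most $M\|\rho\|_{L^1}$. Hence the $L^1$ penalty function is exact. One Taylor expansion of this function and a minimax argument in $L^2$ then give the first-order conditions, the second-order condition and the bound on the multipliers together. From parabolic theory we quote only the solvability of linear equations in $L^2$. No nonlinear equation is solved, no implicit function theorem is used, and the signs of $f'$ and $g_y$ play no role.

The general scheme is classical. Deriving optimality conditions from an error bound and an exact penalty is the approach of Ioffe \cite{Io} and Burke \cite{Bu}; for related ideas in optimal control see \cite{Do,LY}. Variations along parabolas are used as in Ben-Tal and Zowe \cite{BZ}. Comparison principles are applied to mixed constraints in \cite{Tr,RT1}, and our sign function $\sigma$ is a version of a test function from \cite{RT2,KK}. What we add is the explicit correction in Lemma \ref{penalty} and the short proof that results from it.

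One point in the statement of \cite{KK} needs attention. That paper takes $D=H^2(\Omega)\cap H_0^1(\Omega)$ and uses $H^2$ regularity for $A$, but assumes only $a_{ij}\in L^\infty(\Omega)$. With $D$ defined as above, our proof covers bounded measurable coefficients, and it gives the statement of \cite{KK} whenever the two definitions agree. When they do not, the $H^2$ assertion can be false (Remark \ref{domain}).

Section 2 contains a minimax lemma and the facts needed about linear equations. The main theorem is proved in Section 3. In Section 4 we deduce the H\"older continuity result \cite[Theorem 4.1]{KK} under its additional hypotheses. The sufficient conditions of \cite[Theorem 3.2]{KK} are not considered here.

\section{Auxiliary results}

The norm of $L^r(Q)$ is written $\|\cdot\|_r$, and $v^+=\max\{v,0\}$. We omit $dxdt$ in integrals over $Q$. The constant $C$ may change from line to line.

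\subsection{A minimax lemma}

The next lemma also follows from Fan's minimax theorem \cite{Fan}.

\begin{lemma}\label{minimax}
Let $B$ be a nonempty, bounded, closed and convex subset of a Hilbert space $E$. Let $q:E\to\mathbb R$ and $R:E\to L^2(Q)$ be continuous and affine, with $R(B)\subset L^\infty(Q)$. Assume that
\begin{equation}\label{mm}
\max_{\mu\in B}\Big\{q(\mu)+\int_Q R(\mu)v\Big\}\ge0\qquad\text{for all }v\in L^\infty(Q).
\end{equation}
Then some $\mu\in B$ satisfies $R(\mu)=0$ and $q(\mu)\ge0$.
\end{lemma}

\begin{proof}
The continuous concave function $q-\frac n2\|R\|_2^2$ has a maximizer $\mu^n$ on the weakly compact set $B$. Differentiation along segments of $B$ shows that $\mu^n$ also attains the maximum in \eqref{mm} for $v=-nR(\mu^n)$. Therefore $q(\mu^n)\ge n\|R(\mu^n)\|_2^2\ge 0$. As $q$ is bounded on $B$, we get $R(\mu^n)\to0$. Any weak cluster point of $(\mu^n)$ has the required properties.
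\end{proof}

\subsection{Linear equations and the state equation}

Our assumptions on \eqref{P2} are the following.

\medskip
\noindent$(H1)$ The matrix $(a_{ij})$ is symmetric and uniformly positive definite, with entries in $L^\infty(\Omega)$.

\noindent$(H2)$ $f\in C^2(\mathbb R)$.

\medskip
\noindent Thus $A^*=A$. Put $P=\partial_t+A$ and $P^*=-\partial_t+A^*$. Integration by parts gives
\begin{equation}\label{green}
\int_Q\psi\,P\eta=\int_Q\eta\,P^*\psi\qquad\text{for }\eta,\psi\in W\text{ with }\eta(0)=\psi(T)=0 .
\end{equation}
We recall some standard facts.

\begin{lemma}\label{linear}
Assume $(H1)$ and let $c\in L^\infty(Q)$. For every $h\in L^2(Q)$ the problem $P\eta+c\eta=h$, $\eta(0)=0$, has a unique solution $\eta\in W$. If $h\ge0$, then $\eta\ge0$. With $C$ independent of $h$,
\[
\|\eta\|_W\le C\|h\|_2,\qquad\|\eta\|_\infty\le C\|h\|_\infty,\qquad\|\eta\|_1\le C\|h\|_1 .
\]
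The same statements hold for $P^*\psi+c\psi=h$, $\psi(T)=0$.
\end{lemma}

\begin{proof}
Existence, uniqueness and the first estimate are the classical $L^2$ theory for symmetric forms \cite[Chapter III]{Sh}. Suppose that $h\le m$ for a constant $m\ge0$. Put $k=1+\|c\|_\infty$ and test the equation with $w=(\eta-m\exp(kt))^+$. This gives
\[
\frac12\frac d{dt}\int_\Omega w^2dx+\int_\Omega cw^2dx\le\int_\Omega\big(h-(k+c)m\exp(kt)\big)w\,dx\le0 .
\]
Since $w(0)=0$, Gronwall's inequality yields $w=0$, so $\eta\le m\exp(kT)$. Applied to $\pm h$, this proves the sign property and the second estimate. Reversing time proves the same facts for the backward problem. Finally, let $\psi$ solve the backward problem with right-hand side $\operatorname{sign}\eta$. By \eqref{green}, $\|\eta\|_1=\int_Q h\psi\le C\|h\|_1$.
\end{proof}

As in \cite{KK}, let $U=L^\infty(Q)$ and $Y=\{y\in W\cap L^\infty(Q):Py\in L^p(0,T;H)\}$, with
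\[
\|y\|_Y=\|y\|_W+\|y\|_\infty+\|Py\|_{L^p(0,T;H)}.
\]
The exponent $p\ge2$ is fixed, and its value does not matter here. We call $\bar z=(\bar y,\bar u)\in\Phi$ \emph{locally optimal} if $J(\bar z)$ is finite and $J(z)\ge J(\bar z)$ for all $z\in\Phi$ near $\bar z$ in $Y\times U$. Variations of the state will be taken in
\[
X=\{\eta\in W:\eta(0)=0,\ P\eta\in L^\infty(Q)\},\qquad\|\eta\|_X=\|P\eta\|_\infty .
\]
By Lemma \ref{linear}, $X$ embeds continuously in $Y$, and the solution $\eta$ in that lemma satisfies $\|\eta\|_X\le C\|h\|_\infty$ when $h$ is bounded.

The control can be read off from the state. Given $\bar z\in\Phi$ and $\eta\in X$, the pair
\begin{equation}\label{pi}
\pi(\eta)=\big(\bar y+\eta,\ \bar u+P\eta+f(\bar y+\eta)-f(\bar y)\big)
\end{equation}
satisfies \eqref{P2}, and
\begin{equation}\label{near}
\|\pi(\eta)-\bar z\|_{Y\times U}\le C\|\eta\|_X\qquad\text{if }\|\eta\|_X\le1 .
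\end{equation}

\section{Existence of bounded multipliers and second-order necessary conditions}

Fix $\bar z=(\bar y,\bar u)\in\Phi$. From now on we suppress the variables $(x,t)$. For a function $\phi(x,t,y,u)$, the symbols $\phi'$ and $\phi''$ denote derivatives with respect to $(y,u)$. Derivatives written without an argument are evaluated at $\bar z$. We need two more hypotheses.

\medskip
\noindent$(H3)$ The functions $L$ and $g$ are measurable in $(x,t)$ and of class $C^2$ in $(y,u)$. On bounded sets of $(y,u)$, their first and second derivatives are bounded and Lipschitz continuous in $(y,u)$, uniformly in $(x,t)$.

\noindent$(H4)$ (Separation.) For some $\gamma>0$ we have $a-\bar u+g(\bar y)+\epsilon\bar u\le-\gamma$ a.e. in $Q$.

\medskip
\noindent Each of $(H1)$--$(H4)$ is implied by the hypothesis with the same name in \cite{KK}.

We write the constraints \eqref{P3} as $G_i\le0$, where
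\[
G_1=u-b,\qquad G_2=a-u,\qquad G_3=u+g(y)/\epsilon ,
\]
and we denote the active sets by $Q_i=\{(x,t)\in Q:G_i(\bar z)=0\}$. Let $\mathcal C_0[\bar z]$ consist of the directions $d=(y,u)\in Y\times U$ such that
\begin{itemize}
\item[$(c_1)$] $\int_Q L'd\le0$;
\item[$(c_2)$] $Py+f'(\bar y)y=u$ and $y(0)=0$;
\item[$(c_3)$] for some $s_0>0$, $\ G_i(\bar z)+s_0G_i'd\le0$ a.e. in $Q$ for $i=1,2,3$.
\end{itemize}
Condition $(c_3)$ is the conical hull condition of \cite{KK} written out. The \emph{critical cone} $\mathcal C[\bar z]$ is the closure of $\mathcal C_0[\bar z]$ in $Y\times U$.

We first show that the $L^1$ penalty function is exact.

\begin{lemma}\label{penalty}
Let $\bar z$ be locally optimal and assume $(H1)$--$(H4)$. There is $M>0$ such that, for all sufficiently small $\eta\in X$,
\begin{equation}\label{exact}
J(\bar z)\le J(\pi(\eta))+M\sum_{i=1}^3\int_Q G_i(\pi(\eta))^+ .
\end{equation}
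\end{lemma}

\begin{proof}
Put $\delta=\min\{(b-a)/2,\ \gamma/(1+\epsilon)\}$. Let $\sigma=1$ where $\bar u<a+\delta$, and $\sigma=-1$ elsewhere. Where $\sigma=-1$ we have $G_2(\bar z)\le-\delta$. Where $\sigma=1$ we have $G_1(\bar z)\le-\delta$ and, by $(H4)$, $G_3(\bar z)\le(\delta-\gamma)/\epsilon\le-\delta$. Thus, for each $i$ and at almost every point,
\begin{equation}\label{alt}
G_i(\bar z)\le-\delta\qquad\text{or}\qquad\sigma\,\partial_uG_i=-1 .
\end{equation}

Let $z=(y,u)=\pi(\eta)$ and $\rho=\sum_iG_i(z)^+$. Since $G_i(\bar z)\le0$, \eqref{near} gives $\|\rho\|_\infty\le C\|\eta\|_X$. Define first $\xi\in X$ and then $\zeta\in X$ by the linear equations
\begin{equation}\label{two}
P\xi=\rho+\kappa\xi,\qquad P\zeta=\sigma(\rho+\kappa\xi),
\end{equation}
where $\kappa$ is the sum of the Lipschitz constants of $f$ and $g/\epsilon$ on $[-\|\bar y\|_\infty-1,\|\bar y\|_\infty+1]$. Lemma \ref{linear} gives $\xi\ge0$, and hence $P(\xi\pm\zeta)=(1\pm\sigma)(\rho+\kappa\xi)\ge0$. By the same lemma,
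\begin{equation}\label{bounds}
|\zeta|\le\xi,\qquad\|\xi\|_1\le C\|\rho\|_1,\qquad\|\zeta\|_X\le C\|\rho\|_\infty\le C\|\eta\|_X .
\end{equation}

Consider the corrected pair $\tilde z=(\tilde y,\tilde u)=\pi(\eta+\zeta)$, that is,
\[
\tilde y=y+\zeta,\qquad\tilde u=u+\sigma(\rho+\kappa\xi)+f(y+\zeta)-f(y).
\]
By \eqref{near} and \eqref{bounds}, both $z$ and $\tilde z$ tend to $\bar z$ in $Y\times U$ as $\eta\to0$. For small $\eta$ we therefore have $G_i(\tilde z)\le0$ wherever the first alternative in \eqref{alt} holds. Wherever the second one holds,
\[
G_i(\tilde z)\le G_i(z)-(\rho+\kappa\xi)+\kappa|\zeta|\le G_i(z)-\rho\le0 .
\]
So $\tilde z\in\Phi$. Local optimality, the Lipschitz continuity of $L$ and \eqref{bounds} now give
\[
J(\bar z)\le J(\tilde z)\le J(z)+C\int_Q(\rho+\xi)\le J(z)+M\int_Q\rho ,
\]
with $M$ independent of $\eta$.
\end{proof}

We can now prove the theorem of Khanh and Kien.

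\begin{theorem}\label{main}
Let $\bar z=(\bar y,\bar u)$ be locally optimal for \eqref{P1}--\eqref{P3} and assume $(H1)$--$(H4)$. For every $d=(y,u)\in\mathcal C[\bar z]$ there are $\varphi\in W\cap L^\infty(Q)$ and $e,\widehat e\in L^\infty(Q)$ with the following properties.

\smallskip
\noindent$(i)$ (Adjoint equation.)
\[
-\varphi_t+A^*\varphi+f'(\bar y)\varphi=-L_y-eg_y,\qquad\varphi(T)=0 .
\]

\noindent$(ii)$ (Stationarity.) $L_u-\varphi+\epsilon e+\widehat e=0$ a.e. in $Q$.

\smallskip
\noindent$(iii)$ (Complementarity.) Almost everywhere in $Q$ we have $e\ge0$, $e\,(g(\bar y)+\epsilon\bar u)=0$, and
\[
\widehat e\le0\ \text{ if }\bar u=a,\qquad\widehat e\ge0\ \text{ if }\bar u=b,\qquad\widehat e=0\ \text{ if }a<\bar u<b .
\]

\noindent$(iv)$ (Second-order condition.)
\[
\int_Q\big(L_{yy}y^2+2L_{yu}yu+L_{uu}u^2+eg_{yy}y^2+\varphi f''(\bar y)y^2\big)\ge0 .
\]
Moreover, $\epsilon e\le M$ and $|\widehat e|\le M$, where $M$ is the constant of Lemma \ref{penalty} and does not depend on $d$.
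\end{theorem}

\begin{proof}
We look for the multipliers in the bounded, closed and convex set
\[
B=\{\mu\in L^2(Q)^3:\ 0\le\mu_i\le M\chi_{Q_i}\text{ for }i=1,2,3\},
\]
where $\chi_{Q_i}$ is the characteristic function of $Q_i$. For $\mu\in L^2(Q)^3$ put $e=\mu_3/\epsilon$ and $\widehat e=\mu_1-\mu_2$, and let $\varphi\in W$ solve the equation in $(i)$. Denote the left-hand sides of $(ii)$ and $(iv)$ by $R(\mu)$ and $q_d(\mu)$. By Lemma \ref{linear}, $R$ and $q_d$ are continuous and affine in $\mu$. Also, $\varphi$ and $R(\mu)$ are bounded in $L^\infty(Q)$, uniformly for $\mu\in B$. Every $\mu\in B$ satisfies $(i)$, $(iii)$ and the stated bounds. By Lemma \ref{minimax}, it remains to prove that
\begin{equation}\label{goal}
\max_{\mu\in B}\Big\{q_d(\mu)+\int_Q R(\mu)v\Big\}\ge0\qquad\text{for all }v\in L^\infty(Q).
\end{equation}
Since $q_d(\mu)$ is continuous in $d$, uniformly for $\mu\in B$, we may assume that $d\in\mathcal C_0[\bar z]$.

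\medskip
\noindent{\bf Step 1.} \emph{Expansion along a parabola.} Fix $v\in L^\infty(Q)$ and let $\eta\in X$ solve
\begin{equation}\label{eta}
P\eta+f'(\bar y)\eta=v-f''(\bar y)y^2 .
\end{equation}
By $(c_2)$, $y\in X$. Put $z_s=\pi(sy+\frac{s^2}2\eta)$, where $s=1/n\to0$. From \eqref{pi}, $(c_2)$, \eqref{eta} and Taylor's formula for $f$ we obtain
\[
z_s=\bar z+sd+\tfrac{s^2}2(\eta,v)+o(s^2)\qquad\text{in }L^\infty(Q)^2 .
\]
Hence, for each $\phi\in\{L,G_1,G_2,G_3\}$,
\begin{equation}\label{taylor}
\phi(z_s)=\phi(\bar z)+s\phi'd+\tfrac{s^2}2\ddot\phi+o(s^2),\qquad\ddot\phi:=\phi_y\eta+\phi_uv+\phi''(d,d),
\end{equation}
where the remainder is uniform on $Q$ and $\ddot\phi\in L^\infty(Q)$. As $G_i(\bar z)\le0$, the inequality in $(c_3)$ remains true when $s_0$ is replaced by any $s\in(0,s_0]$. Therefore $(c_1)$, $(c_3)$ and \eqref{taylor} give
\[
\frac2{s^2}\big(J(z_s)-J(\bar z)\big)\le\int_Q\ddot L+o(1),\qquad0\le\frac2{s^2}G_i(z_s)^+\le(\ddot G_i)^++o(1).
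\]
At almost every point outside $Q_i$, the value $G_i(z_s)^+$ is eventually zero. So the integral of $2s^{-2}G_i(z_s)^+$ over $Q\setminus Q_i$ tends to zero by dominated convergence. Applying \eqref{exact} to $z_s$, dividing by $s^2/2$ and passing to the limit, we find
\begin{equation}\label{primal}
0\le\int_Q\ddot L+M\sum_{i=1}^3\int_{Q_i}(\ddot G_i)^+=\max_{\mu\in B}\int_Q\Big(\ddot L+\sum_{i=1}^3\mu_i\ddot G_i\Big).
\end{equation}

\noindent{\bf Step 2.} \emph{Elimination of $\eta$.} The last integrand in \eqref{primal} equals
\[
(L_y+eg_y)\eta+(L_u+\epsilon e+\widehat e\,)v+L''(d,d)+eg_{yy}y^2 .
\]
By $(i)$, \eqref{green} and \eqref{eta},
\[
\int_Q(L_y+eg_y)\eta=-\int_Q\varphi\,\big(P\eta+f'(\bar y)\eta\big)=\int_Q\varphi\,\big(f''(\bar y)y^2-v\big).
\]
Thus the last integral in \eqref{primal} is $q_d(\mu)+\int_QR(\mu)v$. This proves \eqref{goal} and the theorem.
\end{proof}

\begin{remark}\label{domain}
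If $D=H^2(\Omega)\cap H_0^1(\Omega)$, then $W$ is the space $W_2^{1,1}(0,T;D,H)$ of \cite{KK}, and Theorem \ref{main} contains \cite[Theorem 3.1]{KK}. For merely bounded coefficients, the conclusion $\varphi\in L^2(0,T;H^2(\Omega))$ can fail.

To see this, let $\Omega$ be the unit ball and $A=-\operatorname{div}(k\nabla\,\cdot\,)$, with $k=1$ for $|x|<1/2$ and $k=2$ otherwise. Take $L=y$, $f=0$, $g=-2$, $y_0=0$, $a=0$ and $b=\epsilon=1$. Then $\bar z=(0,0)$ is optimal by Lemma \ref{linear}, and the hypotheses of \cite[Theorem 3.1]{KK} hold. Condition $(iii)$ forces $e=0$, so $\theta=\varphi+T-t$ satisfies $P^*\theta=0$ in $Q$ and $\theta(T)=0$. Suppose that $\varphi\in L^2(0,T;H^2(\Omega))$. Then neither the normal derivative $\partial_\nu\theta$ nor the flux $k\partial_\nu\theta$ jumps across $|x|=1/2$, so $\partial_\nu\theta=0$ there. The energy identity on the inner ball gives $\theta=0$ in that ball. Consequently $k\nabla\theta=2\nabla\theta$, and $\theta_t+2\Delta\theta=0$ in all of $Q$. Analyticity in $x$ yields $\theta=0$ in $Q$, which contradicts $\theta=T-t$ on $\Sigma$.
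\end{remark}

\section{H\"older continuity of the solution and its multipliers}

We add one hypothesis, which is contained in the assumptions of \cite[Theorem 4.1]{KK}.

\medskip
\noindent$(H5)$ The initial value $y_0$ lies in $H^2(\Omega)\cap H_0^1(\Omega)$. The functions $g$ and $L_u$ are Lipschitz continuous in all their variables on bounded sets, and $L_{uu}\ge\gamma_1$ on $Q\times\mathbb R^2$ for some $\gamma_1>0$.

\medskip
\noindent We use the De Giorgi--Nash theorem in the following form \cite[Chapter III, Theorem 10.1]{LSU}. Under $(H1)$, if $w\in W\cap L^\infty(Q)$, $Pw\in L^\infty(Q)$, and $w(0)$ is H\"older continuous on $\overline\Omega$ and vanishes on $\partial\Omega$, then $w$ is H\"older continuous on $\overline Q$. The boundary density condition required there holds for every $C^2$ domain. The regularity of the control comes from the usual projection formula, as in \cite{RT2}.

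\begin{theorem}\label{holder}
Let $\bar z$ be locally optimal, assume $(H1)$--$(H5)$, and let $\varphi,e,\widehat e$ be given by Theorem \ref{main}. Then $\bar y$, $\bar u$, $\varphi$ and $\epsilon e+\widehat e$ have H\"older continuous representatives on $\overline Q$. If these representatives satisfy
\begin{equation}\label{strict}
g(\bar y)+\epsilon b<0\quad\text{at every point of $Q$ where }\bar u=b,
\end{equation}
then $e$ and $\widehat e$ also have H\"older continuous representatives on $\overline Q$.
\end{theorem}

Condition \eqref{strict} is the additional condition in hypothesis $(H4')$ of \cite{KK}. We require it at every such point, not only almost everywhere.

\begin{proof}
{\bf Step 1.} \emph{The state, the adjoint state and the control.} Since $N\le3$, $y_0$ is H\"older continuous. The quoted theorem therefore applies to $\bar y$ and, after time reversal, to $\varphi$. By $(H5)$, the equation $L_u(r,\bar y(r),\omega(r))=\varphi(r)$ defines a bounded function $\omega$ of $r=(x,t)\in Q$, and
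\[
\gamma_1|\omega(r)-\omega(r')|\le|\varphi(r)-\varphi(r')|+C\big(|r-r'|+|\bar y(r)-\bar y(r')|\big).
\]
So $\omega$ is H\"older continuous, and so is $\beta=\min\{b,-g(\bar y)/\epsilon\}$. By $(ii)$, the function $\Psi=\epsilon e+\widehat e=\varphi-L_u(\bar z)$ has the sign of $\omega-\bar u$. By $(iii)$, we have $\bar u=\beta$ a.e. where $\Psi>0$, and $\bar u=a$ a.e. where $\Psi<0$. Hence
\[
\bar u=\min\{\beta,\max\{a,\omega\}\}\qquad\text{a.e. in }Q .
\]
Thus $\bar u$ and $\Psi$ have H\"older continuous representatives, which we use from now on.

\medskip
\noindent{\bf Step 2.} \emph{The multipliers.} The sets $Q_1$ and $Q_3$ are closed in $Q$, and they are disjoint by \eqref{strict}. The open set $\{\Psi>0\}\setminus(Q_1\cup Q_3)$ has measure zero, so it is empty. By $(H4)$ and \eqref{strict}, $a<\bar u<b$ on $Q_3$. Therefore $\epsilon e=\Psi^+\chi_{Q_3}$ almost everywhere.

To see that this function is H\"older continuous, it suffices to compare points $r\in Q_3$ and $r'\in Q\setminus Q_3$. Since $Q$ is a bounded Lipschitz domain, they can be joined in $Q$ by a path of length at most $C|r-r'|$. The path is connected, so it contains a point $r''\notin Q_1\cup Q_3$, and $\Psi^+(r'')=0$. With $\alpha$ a H\"older exponent of $\Psi$, we obtain
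\[
\Psi^+(r)=\Psi^+(r)-\Psi^+(r'')\le C|r-r'|^\alpha .
\]
Hence $e$ and $\widehat e=\Psi-\epsilon e$ are H\"older continuous on $Q$, and they extend to $\overline Q$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AR} N. Arada and J.-P. Raymond, Optimal control problems with mixed control-state constraints, SIAM J. Control Optim. 39 (2000), 1391--1407.

\bibitem{BZ} A. Ben-Tal and J. Zowe, A unified theory of first and second order conditions for extremum problems in topological vector spaces, Math. Programming Stud. 19 (1982), 39--76.

\bibitem{BT} M. Bergounioux and F. Tr\"oltzsch, Optimal control of semilinear parabolic equations with state-constraints of bottleneck type, ESAIM Control Optim. Calc. Var. 4 (1999), 595--608.

\bibitem{Bu} J. V. Burke, An exact penalization viewpoint of constrained optimization, SIAM J. Control Optim. 29 (1991), 968--998.

\bibitem{CT} E. Casas and F. Tr\"oltzsch, Sparse optimal control for a semilinear heat equation with mixed control-state constraints -- regularity of Lagrange multipliers, ESAIM Control Optim. Calc. Var. 27 (2021), article 2.

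\bibitem{Do} M. V. Dolgopolik, Exact penalty functions for optimal control problems II: Exact penalization of terminal and pointwise state constraints, Optimal Control Appl. Methods 41 (2020), 898--947.

\bibitem{Fan} K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. U.S.A. 39 (1953), 42--47.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{Io} A. D. Ioffe, Necessary and sufficient conditions for a local minimum, parts 1 and 3, SIAM J. Control Optim. 17 (1979), 245--250 and 266--288.

\bibitem{Kh} H. Khanh, Regularity of Lagrange multipliers and second-order optimality conditions for infinite-horizon parabolic optimal control problems with mixed pointwise constraints, arXiv:2612.34185, 2026.

\bibitem{KK} H. Khanh and B. T. Kien, Regularity of multipliers and second-order optimality conditions of KKT-type for semilinear parabolic control problems, arXiv:2309.01368, 2023.

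\bibitem{KKR} H. Khanh, B. T. Kien and A. R\"osch, Second-order optimality conditions for time-optimal control problems governed by semilinear parabolic equations, ESAIM Control Optim. Calc. Var. 31 (2025), article 100.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{LY} A. Li and J. J. Ye, Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints, arXiv:1512.00953, 2015.

\bibitem{RT1} A. R\"osch and F. Tr\"oltzsch, Existence of regular Lagrange multipliers for a nonlinear elliptic optimal control problem with pointwise control-state constraints, SIAM J. Control Optim. 45 (2006), 548--564.

\bibitem{RT2} A. R\"osch and F. Tr\"oltzsch, On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints, SIAM J. Control Optim. 46 (2007), 1098--1115.

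\bibitem{Sh} R. E. Showalter, \emph{Monotone Operators in Banach Space and Nonlinear Partial Differential Equations}, American Mathematical Society, 1997.

\bibitem{Tr} F. Tr\"oltzsch, Regular Lagrange multipliers for control problems with mixed pointwise control-state constraints, SIAM J. Optim. 15 (2005), 616--634.

\end{thebibliography}

\end{document}
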